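# Transformed Schatten-1 and log-determinant penalties give the matrix–vector cost of strongly convex matrix recovery up to a logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonconvex surrogates of the rank, such as the transformed Schatten-1 (TS1) penalty, are usually chosen for their empirical performance. We show that two of them measure how much work it takes to recover a matrix. The unknown matrix minimizes a smooth, strongly convex loss with condition number $\kappa$, and work is counted in products of a gradient with a vector. For every spectrum, prescribed up to a factor of two, the optimal cost is $\kappa$ times a Moreau envelope of the TS1 penalty plus $\sqrt\kappa$ times the log-determinant penalty. This holds up to constant factors in the error and one logarithmic factor in the cost. The lower bound covers all randomized algorithms, provided that $\kappa$ exceeds an absolute constant and the dimension is polynomially large in the rank and the cost. The upper bound is attained by one accelerated TS1 thresholding algorithm that needs neither the rank nor the spectrum. It extends to underdetermined measurements with a restricted isometry property of sufficiently high order. For singular values $i^{-p}$, the optimal dependence on $\kappa$ is linear when $p>1$ and superlinear when $1/2<p<1$.

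**Keywords** Low-rank matrix recovery · Transformed Schatten-1 penalty · Oracle complexity · Power method

## 1 Introduction

Many recovery problems ask for a matrix $X^*\in\mathbb R^{n\times n}$, of low or approximately low rank, that minimizes a loss $f$. The basic example is $f(X)=\frac12\|\mathcal A(X)-b\|_2^2$ with a linear measurement map $\mathcal A$. One usually adds a surrogate of the rank to $f$. The nuclear norm is the standard convex choice [2], but it shrinks large singular values as much as small ones. Two nonconvex alternatives are the TS1 penalty [4] and the log-determinant penalty [3]:

$$T_a(X)=\sum_i\frac{\sigma_i(X)}{a+\sigma_i(X)},\qquad G_a(X)=\frac12\log\det\Big(I+\frac{X^TX}{a^2}\Big). \tag{1}$$

Here $a>0$, and we omit the customary factor $a+1$ from $T_a$.

Wang et al. [1] sought a TS1 method that is both accurate and fast. They combined TS1 thresholding with Nesterov's rule and the power method, and analyzed convergence to stationary points under an assumed accuracy of the proximal steps. They tested the method on images, whose singular values decay without vanishing. This raises a question: given the singular values of $X^*$, what is the best possible trade-off between accuracy and work?

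Earlier guarantees describe the target by its rank or by membership in a Schatten ball. Allen-Zhu et al. [6] need $O(r\kappa\log(1/\varepsilon))$ leading singular vector computations for a rank-$r$ solution, and Garber [7] studies the complexity of such rank-restricted proximal methods. Hard thresholding and local search are analyzed in [8, 9], and projected gradient methods for approximately low-rank targets in [10]. Nonconvex penalties are known to reduce the bias on large singular values [11]. Matrix–vector lower bounds are known for principal component analysis [12], linear systems [13] and low-rank approximation [14]. To our knowledge, none of these works determines the cost of recovery for a given spectrum.

We determine this cost, and the answer is expressed by the penalties (1). For a spectrum $\sigma=(\sigma_1\ge\dots\ge\sigma_r>0)$, put

$$D(a)=\sum_i\min\Big\{1,\frac{\sigma_i}{a},\frac{\kappa\sigma_i^2}{a^2}\Big\},\qquad G(a)=\frac12\sum_i\log\Big(1+\frac{\sigma_i^2}{a^2}\Big),$$

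$$\varepsilon(a)=a\sqrt{D(a)},\qquad \Phi(a)=\kappa D(a)+\sqrt\kappa\,G(a). \tag{2}$$

If $X^*$ has spectrum $\sigma$, then $D(a)$ is within a factor of four of the TS1 proximal value $\min_X\{T_a(X)+\kappa\|X-X^*\|_F^2/a^2\}$. Our contributions are the following. The first two concern smooth, strongly convex losses and accuracies $\varepsilon(a)\le\|\sigma\|_2$.

1. For large $\kappa$ and $n$, every randomized algorithm needs $\Omega(\Phi(a))$ gradient–vector products to reach an error below a small multiple of $\varepsilon(a)$, even if it knows $\sigma$.
2. An accelerated TS1 algorithm reaches error $O(\varepsilon(a))$ with $O(\Phi(a)\log\Phi(a))$ products in every dimension. It uses only an estimate of $\|X^*\|_F$, and no other information on $\sigma$.
3. Under restricted curvature of sufficiently high order, both the error and the leading cost of this algorithm are bounded through the value of the TS1-regularized objective.

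Section 2 fixes the model and proves the properties of TS1 that we need. Section 3 states the main theorem and proves the lower bound. Section 4 presents and analyzes the algorithm. Section 5 gives examples, and Section 6 concludes.

## 2 Background

### 2.1 Proximal algorithms and their cost

Throughout, $c,C>0$ denote absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The matrix $Z_{>a}$ keeps the singular components of $Z$ that exceed $a$.

**Definition 1** A differentiable $f$ is *$\kappa$-conditioned of order $s$* if

$$\tfrac12|X-Y|^2\le f(X)-f(Y)-\langle\nabla f(Y),X-Y\rangle\le\tfrac\kappa2|X-Y|^2 \tag{3}$$

for all $X,Y$ of rank at most $s$. We write $f_s=\inf\{f(X):\operatorname{rank}X\le s\}$.

The case $s=\infty$ is ordinary strong convexity and smoothness. The lower curvature is normalized to one by rescaling $f$.

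A proximal method driven by the power method, as in [1, 5], uses a gradient only by multiplying it with vectors. We therefore count *products*. In one product, an algorithm chooses any matrix $X$ and any vector $v$, and receives either $\nabla f(X)v$ or $\nabla f(X)^Tv$. It has no other access to $f$, and other computation is free.

### 2.2 TS1 thresholding

Let $\operatorname{prox}_{t,a}(B)$ minimize $\frac12|Z-B|^2+taT_a(Z)$ over $Z$.

**Lemma 1** (see [4]) *If $t<a/2$, then $\operatorname{prox}_{t,a}$ keeps the singular vectors of $B$. It maps a singular value $y\le t$ to $0$, and a singular value $y>t$ to the unique $z>0$ with $z+ta^2/(a+z)^2=y$.*

The quantity

$$P_a(X)=-a\frac{\partial}{\partial a}T_a(X)=\sum_i\frac{a\sigma_i(X)}{(a+\sigma_i(X))^2}$$

is a smoothed count of the singular values near $a$. Define the weights

$$\Lambda_Z=a\big(aI+(ZZ^T)^{1/2}\big)^{-1},\qquad \Lambda_Z'=a\big(aI+(Z^TZ)^{1/2}\big)^{-1}.$$

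**Lemma 2** *For all $X,Z\in\mathbb R^{n\times n}$,*

$$\sum_{j\ge0}P_{2^ja}(X)\le4T_a(X), \tag{4}$$

$$\|\Lambda_ZX\Lambda'_Z\|_*\le2aP_a(X)+\frac{|X-Z|^2}{2a}, \tag{5}$$

$$\operatorname{rank}Z_{>a}\le\operatorname{rank}X_{>a/2}+\frac{4|X-Z|^2}{a^2},\qquad |Z-Z_{>a}|^2\le2|X-Z|^2+36a^2P_a(X). \tag{6}$$

*Proof* Term by term, $P_a\le2(T_{a/2}-T_a)$. The sum in (4) telescopes to at most $2T_{a/2}\le4T_a$.

Take full singular value decompositions $Z=\sum_iz_iu_iv_i^T$ and $X=\sum_jx_ju'_jv_j'^T$. The matrix

$$w_{ij}=\tfrac12\big(\langle u_i,u'_j\rangle^2+\langle v_i,v'_j\rangle^2\big)$$

is doubly stochastic, and $\langle X,Z\rangle\le\sum w_{ij}z_ix_j$. Hence $|X-Z|^2\ge\sum w_{ij}(x_j-z_i)^2$. Also,

$$\|\Lambda_ZX\Lambda'_Z\|_*\le\sum_jx_j|\Lambda_Zu'_j||\Lambda'_Zv'_j|\le\sum_{i,j}w_{ij}\frac{a^2x_j}{(a+z_i)^2}.$$

Since $(a+x)/(a+z)\le1+|x-z|/a$ and $x/(a+x)^2\le1/(4a)$, we have

$$\frac{a^2x}{(a+z)^2}\le\frac{2a^2x}{(a+x)^2}+\frac{(x-z)^2}{2a}.$$

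This proves (5).

For (6), order both spectra and use Mirsky's inequality $\sum(x_i-z_i)^2\le|X-Z|^2$. The rank bound follows at once. If $z_i\le a$ and $x_i>2a$, then $z_i^2\le(x_i-z_i)^2$. If $x_i\le2a$, then $z_i^2\le2(x_i-z_i)^2+2x_i^2$ and $x_i^2\le18a^3x_i/(a+x_i)^2$. Summing gives the second bound. □

## 3 The cost of recovering a given spectrum

**Definition 2** Let $\mathcal F_n(\sigma,\kappa)$ be the class of losses on $\mathbb R^{n\times n}$ that are $\kappa$-conditioned of order $\infty$ and whose minimizer $X^*$ has rank $r$, with $\sigma_i/2\le\sigma_i(X^*)\le2\sigma_i$ for $i\le r$. Let $q_n(\varepsilon)$ be the least number of products with which a randomized algorithm can return $\hat X$ satisfying $|\hat X-X^*|\le\varepsilon$, with probability at least $2/3$, for every loss in this class.

**Theorem 1** *There are absolute constants $\kappa_0,c,C$ such that, for every spectrum $\sigma$, every $\kappa\ge\kappa_0$ and every $a$ with $\varepsilon(a)\le|\sigma|$:*

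1. *$q_n(C\varepsilon(a))\le C\Phi(a)\log\Phi(a)$ for all $n\ge r$, and Algorithm 1 attains this bound;*
2. *$q_n(c\,\varepsilon(a))\ge c\,\Phi(a)$ for all $n\ge C(r\kappa+\Phi(a))^4$.*

**Remark 1** The function $\varepsilon(a)$ is continuous and takes every value in $(0,|\sigma|]$, so the theorem describes the whole accuracy–cost curve. The hypothesis forces $a\le\sigma_1$, and hence $D(a)\ge1$.

Part 1 is proved in Section 4. For part 2, we construct random losses on which every deterministic algorithm fails with probability above $1/2$. Averaging over an algorithm's random choices then gives the result.

We use a standard consequence of rotation invariance, which follows by induction on the number of multiplications. Related arguments appear in [13, 15].

**Lemma 3** *Let $O$ be a Haar orthogonal matrix, and multiply adaptively chosen vectors by $O$ or $O^T$. Let $\mathcal V$ be the span of the inputs of $O$ and the outputs of $O^T$. Given the history, $O$ is known on $\mathcal V$ and is a Haar isometry from $\mathcal V^\perp$ onto $(O\mathcal V)^\perp$.*

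The next lemma hides a minimizer $H$ behind a weakly correlated matrix $M$. The general device of making a loss ignore small correlations with a hidden direction is familiar from [16].

**Lemma 4** *Let $H,M$ lie in a Euclidean space and satisfy $\langle H,M\rangle=|M|^2=\gamma^2|H|^2>0$, where $0<\gamma\le1/4$. There is a $2$-smooth, $\gamma^2/8$-strongly convex function $F$ with minimizer $H$ and the following properties.*

1. *$\nabla F(X)$ is a combination of $X,H,M$ whose coefficients depend only on $|X|$, $\langle X,H\rangle$, $\langle X,M\rangle$, $|H|$ and $\gamma$.*
2. *There is $\beta=\beta(\gamma)$ such that $\nabla F(X)=X-\beta M$ whenever*

$$\max\{|\langle X,H\rangle|,|\langle X,M\rangle|\}\le|M||X|/200. \tag{7}$$

*Proof* By scaling, assume $|H|=1$. Write $X=pH+X_\perp$ with $X_\perp\perp H$, and put

$$h(X)=(\gamma^2p^2+|X_\perp|^2)^{1/2},\qquad \phi(X)=\langle H-M/2,X\rangle-0.02\gamma h(X),$$

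$$F(X)=\tfrac12|X|^2-\beta\langle M,X\rangle-\tfrac\theta2\max\{\phi(X),0\}^2.$$

Here $\beta^{-1}=2(1-0.02\gamma^2)$ and $\theta^{-1}=(1-0.02\gamma^2)(1-0.52\gamma^2)$. We have $\phi(H)=1-0.52\gamma^2$ and $\nabla\phi(H)=(1-0.02\gamma^2)(H-\beta M)$, so $\nabla F(H)=0$. Property 1 is immediate. Under (7), $h(X)\ge|X|/2$ and therefore $\phi(X)\le0$, which gives property 2.

The gradient of $F$ is Lipschitz, so it suffices to bound the Hessian almost everywhere. The Hessian is $I$ where $\phi<0$. Where $\phi>0$, it equals

$$I-\theta\nabla\phi\nabla\phi^T+0.02\,\theta\gamma\phi\nabla^2h.$$

The last term lies between $0$ and $I$, because $0\preceq\nabla^2h\preceq I/h$ and $\phi\le|X|\le h/\gamma$. Splitting $\nabla\phi$ along $H$ and $H^\perp$ gives

$$|\nabla\phi|^2\le(1-0.48\gamma^2)^2+(0.52\gamma)^2\le1-0.67\gamma^2.$$

Since $\theta^{-1}\ge1-0.54\gamma^2$, it follows that $\theta|\nabla\phi|^2\le1-\gamma^2/8$. □

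We now hide several groups of singular components and show that their costs add. Put $N=\lfloor\kappa/16\rfloor$.

**Lemma 5** *Let $I_1,\dots,I_g$ be disjoint nonempty subsets of $\{1,\dots,r\}$ with union $I$. Choose integers $1\le N_i\le\kappa$ for $i\in I$, and set*

$$m_j^2=\sum_{i\in I_j}\frac{\sigma_i^2}{N_i},\qquad d_j=\max_{i\in I_j}\frac{\sigma_i}{N_i}.$$

*Let $\nu$ satisfy $g\le\nu\le\min_jm_j^2/d_j^2$. Assume either*

- *(a) $\sum_{i\in I_j}\sigma_i^2=Nm_j^2$ for every $j$, or*
- *(b) $g=1$ and $\sum_{i\in I_1}\sigma_i^2\le Nm_1^2\le|\sigma|^2$.*

*If $q+2\le cg\nu$ and $n\ge C(r\kappa+q)^4$, there is a random loss in $\mathcal F_n(\sigma,\kappa)$ on which every deterministic algorithm with $q$ products has*

$$|\hat X-X^*|^2\ge\frac{gN}{4}\min_jm_j^2$$

*with probability at least $4/5$.*

*Proof* **The instance.** Choose three disjoint blocks of columns, of sizes $r,n',n'$, where $n'\ge n/3$. Put $d=\sum_{i\in I}N_i\le r\kappa$. Draw independently:

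- a Haar $n'\times d$ frame $V=[V_i]_{i\in I}$ in the second block, where $V_i$ has $N_i$ columns;
- uniform unit vectors $w_i\in\mathbb R^{N_i}$ for $i\in I$;
- a Haar frame $(y_i)_{i\notin I}$ in the third block.

Give each $i\in I$ its own $N_i$ rows. On these rows, let $X^*$ equal $\sigma_iw_i(V_iw_i)^T$ and let $M$ equal $(\sigma_i/N_i)V_i^T$. Give each $i\notin I$ one row, on which $X^*$ equals $\sigma_i(e_i\cos\omega+y_i\sin\omega)^T$, where the $e_i$ are coordinate vectors of the first block. All remaining entries of $X^*$ and $M$ are zero. Then $X^*$ has spectrum exactly $\sigma$.

Let $X_0$ be the deterministic part of $X^*$ in the first column block. Group the rows according to the sets $I_j$, and attach all other rows to group 1. A subscript $j$ denotes restriction to group $j$. Put $H=X^*-X_0$. Take $\omega=0$ in case (a). In case (b), choose $\omega$ so that $|H|^2=Nm_1^2$. In both cases,

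$$\langle H_j,M_j\rangle=|M_j|^2=m_j^2=|H_j|^2/N.$$

Lemma 4 with $\gamma=N^{-1/2}$ gives functions $F_j$. The loss $f(X)=\sum_jF_j((X-X_0)_j)$ has minimizer $X^*$ and condition number at most $16N\le\kappa$. We translate all queries by $X_0$, and regard the output as one more query.

**Few groups are exposed.** Fix the vectors $w_i$ and $y_i$. A query at $X$ can be answered in two steps. First, multiply $V^T$ by the second-block part of each of the $d$ rows assigned to $I$. By Lemma 4, $\nabla f(X)$ is then a known matrix plus a known matrix times $V^T$. Second, perform one more multiplication by $V^T$ or by $V$.

Let $\Pi$ project onto the span of all inputs of $V^T$ and all outputs of $V$. Each output of $V$ increases $|\Pi V|^2$ by at most one. Apply Lemma 3 to a Haar matrix whose first columns are $V$. It shows that each input of $V^T$ increases $|\Pi V|^2$ by at most $2d/n'$ in expectation. At the end of the run, therefore, $\mathbb E|\Pi V|^2\le q+2$.

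Call group $j$ *exposed* if $\sum_{i\in I_j}|\Pi V_i|^2\ge\nu/400^2$. The expected number of exposed groups is at most $400^2(q+2)/\nu\le g/20$. If $j$ is not exposed, every query satisfies

$$|\langle X_j,M_j\rangle|\le d_j|X_j|\Big(\sum_{i\in I_j}|\Pi V_i|^2\Big)^{1/2}\le\frac{m_j|X_j|}{400}. \tag{8}$$

**Few groups are found by chance.** Fix $j$, and consider the modified run in which $\nabla F_j$ is replaced by $X_j-\beta M_j$. Given $V$ and the other groups, this run is independent of $(w_i)_{i\in I_j}$, and of the $y_i$ if $j=1$. Call $j$ *lucky* if some query of the modified run violates

$$|\langle X_j,H_j-M_j\rangle|\le m_j|X_j|/400. \tag{9}$$

Let $Y_i$ be the product of the rows of $X$ assigned to $i$ with $V_i$. The contribution of the $w_i$ to this inner product is

$$\sum_{i\in I_j}\sigma_i\big(w_i^TY_iw_i-\operatorname{tr}Y_i/N_i\big).$$

Its terms are independent and centered. Writing $w_i$ as a normalized Gaussian vector shows that the $i$th term has fourth moment at most $C(\sigma_i|Y_i|/N_i)^4$. The sum thus has fourth moment at most $Cd_j^4|X_j|^4$. The contribution of the $y_i$ has second moment at most $Nm_j^2|X_j|^2/n'$. By Markov's inequality and $q+2\le c\nu^2$,

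$$\mathbb P(j\text{ is lucky})\le C(q+1)\big(\nu^{-2}+N/n'\big)\le1/20.$$

**Conclusion.** Suppose that $j$ is neither exposed nor lucky. As long as the real and modified runs agree, their next query satisfies (8) and (9), hence (7). It therefore receives the same answer in both runs. By induction, the output also satisfies (7), so $|\hat X_j-H_j|^2\ge|H_j|^2/2$. By Markov's inequality, more than half of the groups are neither exposed nor lucky with probability at least $4/5$. □

The log-determinant term comes from a least squares problem. From now on, write $D=D(a)$ and $G=G(a)$.

**Lemma 6** *Suppose that $\kappa\ge\kappa_0$, $a\le\sigma_1$, $G\ge\sqrt\kappa D$, $q<\sqrt\kappa G/18$ and $n\ge C(r\kappa+q)^4$. There is a random least squares loss that lies in $\mathcal F_n(\sigma,\kappa)$ with probability at least $0.99$. On this loss, every deterministic algorithm with $q$ products has error above $\varepsilon(a)$ with probability at least $0.9$.*

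*Proof* Let $O$ be Haar orthogonal, and put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad B=\sqrt{1-\rho^2}\operatorname{diag}(\sigma,0),\qquad f(X)=\tfrac12|(I-\rho O)X-B|^2.$$

The condition number is at most $\kappa$, and $X^*=(I-\rho O)^{-1}B$. One product requires two multiplications by $O$ or $O^T$. Note that $1-\rho\ge\kappa^{-1/2}$ and $\log(1/\rho)\le3/\sqrt\kappa$.

**The spectrum.** We have

$$(1-\rho^2)(I-\rho O^T)^{-1}(I-\rho O)^{-1}=I+\sum_{j\ge1}\rho^j(O^j+O^{-j}). \tag{10}$$

Fix unit vectors $e,e'$. For $j\ge1$, let $l_j$ be the length of the projection of $O^je$ onto the span of $e',e,Oe,\dots,O^{j-1}e$, and put $l_0=0$. Lemma 3 gives $\mathbb El_{j+1}\le\mathbb El_j+\sqrt{2(j+2)/n}$ for $j\le n/2$. Hence $\mathbb E|e'^TO^je|\le2j^{3/2}/\sqrt n$ for all $j\ge1$.

Every entry of the sum in (10) therefore has expected absolute value at most $C\kappa^{5/4}/\sqrt n$. With probability $0.99$, the leading $r\times r$ block of (10) is within $1/2$ of $I$ in operator norm. On this event, $X^*$ has the required spectrum.

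**A determinant that decreases slowly.** Let $k=\#\{i:\sigma_i\ge a\}$, so that $1\le k\le D$. Let $B_k$ consist of the first $k$ columns of $B$. We may assume that each of the $2q$ multiplications enlarges the space $\mathcal V$ of Lemma 3. Let $\Pi_i$ project onto that space after $i$ multiplications, and define

$$O_i=O\Pi_i,\qquad F_i=(I-\rho O_i)^{-1}B_k,\qquad Y_i=(I-\Pi_i)F_i.$$

Each step gives $\Pi_{i+1}=\Pi_i+vv^T$ and $O_{i+1}=O_i+wv^T$. One of the unit vectors $v,w$ is chosen by the algorithm. The other is uniform in a subspace of dimension $n-i$. The resolvent identity yields

$$Y_{i+1}=(I-vv^T)Y_i+w'v^TY_i,\qquad w'=\rho(I-\Pi_{i+1})(I-\rho O_{i+1})^{-1}w.$$

Let $x,y$ be the coordinates of the projections of $v,w'$ onto the range of $Y_i$, in an orthonormal basis. Since $w'\perp v$,

$$\frac{\det Y_{i+1}^TY_{i+1}}{\det Y_i^TY_i}=(1+x^Ty)^2+|x|^2\big(|w'|^2-|y|^2-1\big). \tag{11}$$

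Put $\xi=n^{-1/4}$ and $\xi'=\xi/(1-\rho)$. By Markov's inequality, the following holds at every step, except with total probability $Cq(q+r)/\sqrt n\le0.05$. When $v$ is random, $|x|\le\xi$. When $w$ is random, its projections onto the ranges of $Y_i$ and $\Pi_{i+1}$ have length at most $\xi$.

If $v$ is random, then $|y|\le|w'|\le1/(1-\rho)$, so (11) is at least $1-3\xi'$. If $w$ is random, then $|O_{i+1}w|\le\xi$. Hence $|w'-\rho w|\le2\xi'$ and $|y|\le3\xi'$, so (11) is at least $\rho^2-10\xi'$. Both bounds exceed $\rho^3$ by our assumption on $n$. The arithmetic–geometric mean inequality now gives

$$|Y_{2q}|^2\ge k(1-\rho^2)\Big(\rho^{6q}\prod_{i\le k}\sigma_i^2\Big)^{1/k}. \tag{12}$$

**The error.** Restrict $\hat X$ and $X^*$ to their first $k$ columns, and drop the index $2q$ from $F,Y,\Pi$. Then $(I-\rho O)(\hat X-X^*)=A_1-A_2$, where

$$A_1=(I-\rho O\Pi)(\hat X-F),\qquad A_2=\rho O\big(Y+(I-\Pi)(\hat X-F)\big).$$

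The history determines $A_1$ and $|A_2|$. By Lemma 3, $\mathbb E\langle A_1,A_2\rangle^2\le2|A_1|^2|A_2|^2/n$ conditionally on the history. With probability at least $1-8/n$, it follows that

$$2|\hat X-X^*|\ge|A_1-A_2|\ge\tfrac12(|A_1|+|A_2|)\ge\tfrac12(1-\rho)|Y|.$$

If the error were at most $a\sqrt D$, then (12) would imply

$$6q\log\frac1\rho\ge2\sum_{i\le k}\log\frac{\sigma_i}a-k\log\frac{16\kappa^{3/2}D}{k}\ge2G-CD\log\kappa\ge G.$$

Here we used $2G\le2\sum_{i\le k}\log(\sigma_i/a)+D$ and $k\log(D/k)\le D$. This contradicts $q<\sqrt\kappa G/18$. □

*Proof of Theorem 1, part 2* If $G\ge\sqrt\kappa D$, then $\Phi\le2\sqrt\kappa G$ and Lemma 6 applies. Assume that $G<\sqrt\kappa D$, so that $\Phi\le2\kappa D$. Let $D'$ be the contribution to $D$ of the indices with $\sigma_i\le a/64$.

*Case 1: $D'\ge D/2$.* Let $I_1$ consist of those indices, and put $N_i=\lceil\kappa\sigma_i/a\rceil$. Then

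$$d_1\le\frac a\kappa,\qquad \frac{a^2D'}{2\kappa}\le m_1^2\le\frac{a^2D'}\kappa,\qquad \sum_{i\in I_1}\sigma_i^2\le\frac{a^2D'}{64}\le Nm_1^2\le|\sigma|^2.$$

Lemma 5(b) applies with $\nu=\kappa D/4$. Thus $c\kappa D$ products leave a squared error of at least $a^2D/512$.

*Case 2: $D'<D/2$.* Now $k=\#\{i:\sigma_i>a/64\}\ge D/2$. Put $p=\lceil4k/N\rceil$. From the first $k$ indices, form $g_0=\lfloor k/p\rfloor$ consecutive groups of size $p$. Then $g_0\le N/4$ and $g_0p\ge k/2$. Call a group *flat* if its singular values are within a factor of two of each other.

At least half of the groups are flat. Otherwise $p\ge2$, so $g_0\ge N/8-1$, and there are $h>g_0/2$ groups that are not flat. The first $\lfloor h/2\rfloor$ of these have all their singular values above $2^{h/2}a/64$. For large $\kappa$, this gives $G\ge ck\kappa>\sqrt\kappa D$, a contradiction.

Apply Lemma 5(a) to the $g$ flat groups, with $N_i=N$ and $\nu=pN/4$. Since $gp\ge k/4$, we have $g\nu\ge c\kappa D$. The squared error is at least $(gp/4)(a/64)^2\ge ca^2D$. □

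## 4 The proposed algorithm and its convergence analysis

As in [1], we combine TS1 thresholding, momentum and the power method. We use the form of Nesterov's method given in [17], warm starts and continuation as in [5], and one-vector deflation as in [18]. The key choice is to decrease the TS1 parameter together with the threshold. By (4), each singular value then contributes only a bounded amount to the expensive part of the computation.

**Test$(E,V,t)$.** In the $i$th call of the run, put $\eta_i=\eta/(6i^2)$. Draw a standard Gaussian vector $x$ in the orthogonal complement of the columns of $V$. While $|x|>\eta_i$, do the following: if $|Ex|>2t|x|$, return $x/|x|$; otherwise replace $x$ by $E^TEx/(4t)^2$. If the loop ends, return "none".

**Algorithm 1** (accelerated TS1 continuation)

*Input:* $\kappa$, a radius $R$, a resolution $a$, and $\eta\in(0,1)$.

*Initialize:* $X=0$, $J=\max\{0,\lceil\log_2(R/a)\rceil\}$, $K=\lceil28\sqrt\kappa\rceil$, $\alpha_k=k/(2\kappa)$ and $A_k=k(k+1)/(4\kappa)$.

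For each stage $j=0,\dots,J$, set $a_j=2^{J-j}a$, $t=a_j/(34K)$ and $X_0=Z_0=X$. For $k=1,\dots,K$:

1. Set $Y_k=(A_{k-1}X_{k-1}+\alpha_kZ_{k-1})/A_k$ and $B_k=Z_{k-1}-\alpha_k\nabla f(Y_k)$.
2. Let $U,V$ hold the left and right singular vectors of $(Z_{k-1})_{>a_j}$.
3. Call Test on $E=(I-UU^T)B_k(I-VV^T)$. If it returns $v$, append $Ev/|Ev|$ to $U$ and $v$ to $V$, and repeat this step.
4. Let $Q$ be an orthonormal basis of the range of $[U,B_kV]$, and set $Z_k=Q\operatorname{prox}_{t,a_j}(Q^TB_k)$.
5. Set $X_k=(A_{k-1}X_{k-1}+\alpha_kZ_k)/A_k$.

End each stage with $X=(X_K)_{>a_j}$. Return $X$ after the last stage.

The matrices $B_k$ and $E$ are used only through products.

**Theorem 2** *Let $f$ be $\kappa$-conditioned of order $s$, and let $X^\circ$ be any matrix with $|X^\circ|\le R$. Put*

$$\Gamma=1+\frac{f(X^\circ)+a^2T_a(X^\circ)-f_s}{a^2}.$$

*Assume that $s\ge\operatorname{rank}X^\circ+C\kappa\Gamma$. With probability at least $1-\eta$, Algorithm 1 returns $X$ with $|X-X^\circ|\le Ca\sqrt\Gamma$ and uses at most*

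$$C\big(\ell\kappa\Gamma+\sqrt\kappa\,G_a(X^\circ)+\ell\sqrt\kappa\,J\big) \tag{13}$$

*products. Here $\ell=\log(2\kappa\Gamma(J+1)/\eta)$ if $s=\infty$. For finite $s$, add $\log n$ to $\ell$.*

We first analyze one stage, and write $a$ for its parameter. Call a test *correct* unless it returns "none" while $\|E\|>4t$. Let $r_k$ be the number of pairs of vectors in step 2, and $s_k$ the number appended in step 3. Put

$$\delta=f(X^\circ)-f_s,\qquad P=P_a(X^\circ),\qquad r^\circ=\operatorname{rank}X^\circ_{>a/2},$$

$$u=|Z_0-X^\circ|^2/a^2,\qquad\psi=2u+4P+4A_K\delta/a^2.$$

Note that $196\le A_K\le218$ and $\kappa\alpha_k^2\le A_k$.

**Lemma 7** *Suppose that all tests are correct and that*

$$s\ge\operatorname{rank}X^\circ+\operatorname{rank}Z_0+C_0\kappa(1+r^\circ+\psi)$$

*for a sufficiently large absolute constant $C_0$. Then $r_k\le r^\circ+4\psi$ and $\sum_ks_k\le C\kappa\psi$. The output $X$ of the stage has rank at most $r^\circ+C\psi$, and*

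$$\frac{|X-X^\circ|^2}{(a/2)^2}\le\frac u2+C\Big(P+\frac\delta{a^2}\Big). \tag{14}$$

*If $s=\infty$, every tested matrix satisfies $|E|\le Ca\sqrt\psi$.*

*Proof* We use (3) freely at first and check the ranks at the end. Put $\Delta_k=Z_k-X^\circ$ and $\tau=t/a=1/(34K)$. Define

$$\psi_k=\big(|\Delta_k|^2+2A_k(f(X_k)-f_s)\big)/a^2.$$

Say that $W$ *avoids* $Z$ if its column and row spaces are orthogonal to those of $Z_{>a}$. In that case $\|\Lambda_Z^{-1}W\Lambda_Z'^{-1}\|\le4\|W\|$. Thus (5) gives, for every $X$,

$$|\langle W,X\rangle|\le\|W\|\big(8aP_a(X)+2|X-Z|^2/a\big). \tag{15}$$

**One iteration.** We have $Z_k=\operatorname{prox}_{t,a}(QQ^TB_k)$. Write $Z_k=B_k-E_k-S_k$, where

$$E_k=(I-QQ^T)B_k,\qquad S_k=QQ^TB_k-Z_k.$$

By Lemma 1, $\langle S_k,Z_k\rangle=taP_a(Z_k)$ and $S_k=\Lambda_{Z_k}S'\Lambda'_{Z_k}$ for some $S'$ with $\|S'\|\le t$. Hence (5) yields

$$\langle S_k,\Delta_k\rangle\ge ta\big(P_a(Z_k)-2P-\psi_k/2\big). \tag{16}$$

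The range of $Q$ contains $U$ and $B_kV$. Therefore $E_k=(I-QQ^T)E$, where $E$ is the last matrix tested. It follows that $\|E_k\|\le4t$, that $E_k$ avoids $Z_{k-1}$, and that $\langle E_k,Z_k\rangle=0$. By (15),

$$\langle E_k,\Delta_k\rangle\ge-ta(32P+8\psi_{k-1}). \tag{17}$$

Apply the upper bound in (3) from $Y_k$ to $X_k$, and the lower bound from $Y_k$ to $X_{k-1}$ and to $X^\circ$. This gives

$$A_kf(X_k)\le A_{k-1}f(X_{k-1})+\alpha_kf(X^\circ)+\alpha_k\langle\nabla f(Y_k),\Delta_k\rangle+\tfrac12|Z_k-Z_{k-1}|^2.$$

We also have the identity

$$|\Delta_k|^2=|\Delta_{k-1}|^2-|Z_k-Z_{k-1}|^2-2\langle\alpha_k\nabla f(Y_k)+E_k+S_k,\Delta_k\rangle.$$

Combining these with (16) and (17), we obtain

$$\psi_k+2\tau P_a(Z_k)\le\psi_{k-1}+\frac{2\alpha_k\delta}{a^2}+\tau(68P+\psi_k+16\psi_{k-1}). \tag{18}$$

Since $\psi_0=u$, summing (18) gives

$$\psi_k+2\tau\sum_{i=1}^kP_a(Z_i)\le\frac\psi2+\frac12\max_{i\le k}\psi_i.$$

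Consequently,

$$\psi_k\le\psi,\qquad 2\tau\sum_{i=1}^kP_a(Z_i)\le\psi. \tag{19}$$

**The number of vectors.** The bound on $r_k$ follows from (6) and (19). Let $W$ be the sum of the outer products of the $s_k$ appended pairs. It avoids $Z_{k-1}$ and satisfies

$$\|W\|\le1,\qquad\langle W,QQ^TB_k\rangle\ge2ts_k,\qquad\langle W,S_k\rangle\le ts_k.$$

By (15), $ts_k\le\langle W,Z_k\rangle\le8a(P_a(Z_k)+\psi)$. Summing and using (19) gives $\sum_ks_k\le C\psi/\tau^2\le C\kappa\psi$.

**The output.** Applying (3) at the midpoint of $X_K$ and $X^\circ$ gives

$$|X_K-X^\circ|^2\le4(f(X_K)-f_s+\delta)\le2a^2\psi/A_K+4\delta.$$

By (6), $|X-X^\circ|^2\le6|X_K-X^\circ|^2+72a^2P$. Since $A_K\ge192$, inequality (14) follows. The rank bound also follows from (6).

**The ranks.** We argue by induction on $k$. Suppose that (18) is justified for all iterations before $k$. Since $\operatorname{rank}Z_i\le2(r_i+s_i)$, the ranks of $Z_1,\dots,Z_{k-1}$ sum to at most $C\kappa(r^\circ+\psi)$. Whenever the matrices involved have rank at most $s$, the upper bound in (3) implies

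$$f(Y)-f_s\le2(f(X)-f_s)+\kappa|Y-X|^2,$$

$$\langle\nabla f(Y),W\rangle^2\le2\kappa(f(Y)-f_s)|W|^2.$$

For the first inequality, evaluate $f$ at $Y$ and $2X-Y$. For the second, evaluate it on the line $Y+\mathbb RW$.

Use the first inequality with $Y=Y_k$, taking $X=X^\circ$ if $k=1$ and $X=X_{k-1}$ otherwise. For $k\ge2$, we have $A_k\le3A_{k-1}$ and $|Z_{k-1}-X_{k-1}|\le2a\sqrt\psi$. In both cases, $A_k(f(Y_k)-f_s)\le Ca^2\psi$. The second inequality and (6) then show that

$$\langle W,B_k\rangle\le Ca\sqrt\psi\,|W| \tag{20}$$

for every $W$ that avoids $Z_{k-1}$ and has $\operatorname{rank}W+\operatorname{rank}Y_k\le s$.

Form $W$ from the first $s'$ appended pairs. If $s'\le s-\operatorname{rank}Y_k$, then (20) gives $2ts'\le Ca\sqrt{\psi s'}$, so $s'\le C\kappa\psi$. For large $C_0$, the permitted range of $s'$ extends beyond this bound. Hence $s_k\le C\kappa\psi$. Every linear combination of $X^\circ,Z_0,\dots,Z_k$ thus has rank at most $s$, which completes the induction.

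If $s=\infty$, taking $W=E$ in (20) proves the last assertion. □

*Proof of Theorem 2* Consider the $i$th test, with initial vector $x_0$. If $\|E\|>4t$, the component of $x$ along a top right singular vector of $E$ never decreases in magnitude. The test is therefore incorrect with probability at most $\eta_i$. By Markov's inequality, each of the bounds

$$|Ex_0|\le|E|/\sqrt{\eta_i},\qquad |x_0|\le\sqrt{n/\eta_i}$$

also fails with probability at most $\eta_i$. Since $3\sum_i\eta_i<\eta$, we may assume that none of these failures occurs.

Let $u^{(j)}$ and $\psi^{(j)}$ be the values of $u$ and $\psi$ in stage $j$. We have $u^{(0)}\le1$, and $r^\circ\le3T_a(X^\circ)$ in every stage. By (14) and (4),

$$\sum_ju^{(j)}+\sum_j\psi^{(j)}\le C\Gamma. \tag{21}$$

The same estimate for partial sums verifies the rank hypothesis of Lemma 7, stage by stage. The error bound follows from (14) and (21).

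Next we bound the length of a test. If consecutive vectors $x,x'$ are both examined and neither is returned, then

$$|E^TEx|^2\le|Ex|\,|EE^TEx|\le2t|Ex|\,|E^TEx|.$$

Hence $|x'|\le|Ex|/(8t)\le|x|/4$. The test thus uses $O(\log(2+|Ex_0|/(t\eta_i)))$ products.

By Lemma 7 and (21), there are at most $C(\kappa\Gamma+\sqrt\kappa J)$ tests. If $s=\infty$, then $|E|/t\le C\sqrt{\kappa\Gamma}$. For any $s$, a test that continues past $x_0$ has $|Ex_0|\le2t|x_0|$. In either case, each test costs $O(\ell)$ products.

Step 4 uses at most $3(r_k+s_k)$ products. Finally,

$$\sum_j\operatorname{rank}X^\circ_{>a_j/2}\le CG_a(X^\circ),$$

because a singular value $x>a/2$ is counted at most $2+\log_2(x/a)$ times. Summing these costs gives (13). □

*Proof of Theorem 1, part 1* Apply Theorem 2 with $s=\infty$, $R=2|\sigma|$, $\eta=1/3$ and $X^\circ=X^*_{>a/\kappa}$. By (3), $f(X^\circ)-f(X^*)\le\kappa|X^\circ-X^*|^2/2$. Therefore

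$$\Gamma\le1+4D\le5D,\qquad G_a(X^\circ)\le4G,\qquad |X^\circ-X^*|\le2\varepsilon(a).$$

Also $|\sigma|^2/a^2\le e^{2G}$, so $J\le2+2G$ and $\ell\le C\log\Phi(a)$. The error is at most $C\varepsilon(a)$, and (13) is at most $C\Phi(a)\log\Phi(a)$. We stop the algorithm if it exceeds this budget. □

**Remark 2** Theorem 2 applies to the underdetermined measurement model of [1]. Suppose that $b=\mathcal A(X^\circ)+z$ and that $|X|^2\le|\mathcal A(X)|^2\le\kappa|X|^2$ whenever $\operatorname{rank}X\le2s$. Then $\Gamma\le1+T_a(X^\circ)+|z|^2/(2a^2)$. Under the stated condition on $s$, the error is

$$O\big(a\sqrt{1+T_a(X^\circ)}+|z|\big).$$

For a noiseless target of rank $r$, the condition $s\ge C\kappa r$ suffices for every $a$, and the error tends to zero with $a$.

## 5 Examples

Table 1 evaluates (2) for four spectra. It assumes a small error $\varepsilon$, $\kappa\ge\kappa_0$, and sufficiently large $n$. In the last three rows, $r$ is also sufficiently large. Constants may depend on $p$.

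**Table 1** Optimal number of products, up to one logarithmic factor

| Spectrum | Cost of error $\varepsilon$ |
|---|---|
| $\sigma_1=\dots=\sigma_r=1$ | $\kappa r+\sqrt\kappa\,r\log(\sqrt r/\varepsilon)$ |
| $\sigma_i=2^{-i}$ | $\kappa\log(1/\varepsilon)+\sqrt\kappa\log^2(1/\varepsilon)$ |
| $\sigma_i=i^{-p}$, $p>1$ | $\kappa\,\varepsilon^{-2/(2p-1)}$ |
| $\sigma_i=i^{-p}$, $1/2<p<1$ | $\kappa^{1/(2p-1)}\varepsilon^{-2/(2p-1)}$ |

In the first row, $D=r$. In the second, $D\asymp\log(1/a)$ and $G\asymp\log^2(1/a)$. For this geometric spectrum, the cost remains linear in $\kappa$ for every algorithm until $\log(1/\varepsilon)$ reaches order $\sqrt\kappa$.

For $p>1$, both $D$ and $G$ are of order $a^{-1/p}$. For $1/2<p<1$, put $m=(\kappa/a)^{1/p}$. Then $D\asymp m/\kappa$, $\varepsilon^2\asymp\kappa m^{1-2p}$ and $\Phi\asymp m$.

In both power-law cases, a matrix of rank about $\varepsilon^{-2/(2p-1)}$ approximates $X^*$ within $\varepsilon$. For $p<1$, however, the cost exceeds $\kappa$ times that rank by a power of $\kappa$. The rank of the best approximation therefore does not determine the cost. Case 1 in Section 3 explains why: singular values too small to matter in the output can still obstruct recovery of the large ones. The linear part of the TS1 penalty measures this effect.

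## 6 Conclusion and future work

For smooth, strongly convex losses with large condition number and dimension, we determined the accuracy–cost curve of matrix recovery for each spectrum, up to constants and one logarithm. The TS1 penalty, through its Moreau envelope, gives the term proportional to $\kappa$. The log-determinant penalty gives the term proportional to $\sqrt\kappa$. One accelerated TS1 algorithm follows this curve for all spectra.

Three questions are not settled here. The first is whether the factor $\log\Phi$ is necessary. The second is whether the full lower bound holds for least squares alone, since the losses in Lemma 5 are not quadratic. The third is whether a similar law holds for matrix completion, where (3) fails without incoherence assumptions.
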